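# Which Manifolds Are Density Ridges?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal-bundle bootstrap splits a probability measure into a measure on a density ridge and measures on fibers over it. The splitting presumes that the ridge is a manifold which attracts the subspace-constrained gradient flow. Here we determine which manifolds can play this role. We prove a Lefschetz-type theorem: under a generic nondegeneracy condition, an attracting ridge of dimension $d$ has, at every density level, the same homotopy groups below degree $d$ as the superlevel set. For a positive density on $\mathbb R^n$, such a ridge manifold is therefore a homotopy sphere or is contractible. The same holds for any attracting manifold in the ridge whose basin has probability one. Conversely, all these manifolds occur as ridges of log-densities, and we characterize the compact stable ridges as embedded submanifolds, in every dimension and codimension. We apply the results to count unavoidable spurious ridge points, and to show that a stable ridge has a global normal frame when $n\le 10$, but not always when $n=11$.

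## 1. Introduction

When data concentrate near a low-dimensional set, the ridge of their density gives a description of that set. The ridge is defined pointwise by the gradient and the Hessian, and it is computed by following a projected gradient flow. In normal-bundle bootstrap (NBB), Zhang and Ghanem [26] give these local objects a global role. They take the ridge to be an embedded manifold and the attractor of the flow. Its basin, meant to have probability one, is treated as a bundle over the ridge, and residuals are moved between fibers by a smooth frame.

The goal of this paper is to find out which manifolds can be the base of such a bundle. Locally there is no restriction, because a compact submanifold $M$ is the ridge of $-\operatorname{dist}(\cdot,M)^2$ in a thin tube. Globally we find that the restriction is severe. For a positive density with nondegenerate critical points, the base cannot be a torus, a pair of loops, or a knotted loop in $\mathbb R^3$. If one of these is a stable part of the ridge, then the ridge has other parts, and a set of positive probability never reaches the intended manifold.

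Our argument is modeled on the Morse-theoretic proof of the Lefschetz hyperplane theorem [1]. A nondegenerate critical point with at most $d$ ascending directions lies on the $d$-dimensional ridge by definition. The critical points off the ridge therefore cannot obstruct the ascent of a generic $d$-disk. The ridge need not be invariant under gradient ascent, but near it the projected gradient can take the place of the gradient. This gives a connectivity theorem (Theorem 2.5), which leaves only homotopy spheres and contractible manifolds. We then construct densities that realize all of them (Theorems 3.1 and 3.2), including exotic spheres and the Whitehead manifold.

### 1.1. Related literature

Ridges come from image analysis [4], where their generic local structure has been studied [3]. The subspace-constrained mean shift algorithm is due to [17]. Statistical and algorithmic guarantees in [2, 6, 27] rest on conditions imposed in a neighborhood of the ridge. Ridge points need not attract the flow [21], which led Qiao [20] to introduce the stable ridge. Under his regularity conditions it is a compact manifold without boundary.

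The closest results concern the part of a ridge near a hidden manifold. Genovese et al. [6] show that, for small noise, this part is topologically similar to the manifold. Qiao and Yao [22] prove that it is a normal graph over the manifold, also for kernel estimates. They observe that the ridge may have distant points, which they remove by a density cutoff. We show when such points must exist. We know of no earlier restriction on the topology of a whole ridge, and of no realization theorem.

Skeletons made of gradient lines, as in [24], carry the topology of superlevel sets by classical Morse theory. They are defined globally and in general differ from ridges. The theorems of differential topology that we use are classical, and the main ones are stated in Appendix A.

## 2. Mathematics: topology of attracting ridges

Let $\mu$ be a probability measure with density $p$, where $D=\{p>0\}$ is open in $\mathbb R^n$. Let $f$ be either $p$ or $\log p$, with gradient $g$, Hessian $H$, and Hessian eigenvalues $\lambda_1\le\dots\le\lambda_n$. Fix $1\le d<n$ and put $c=n-d$.

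**Definition 2.1.** Let $L(x)$ be the orthogonal projection onto the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_c$. The *ridge* $\mathcal R$ is the set of points where $\lambda_c<0$ and $Lg=0$ for some such choice of $L$.

**Assumption 2.2.** (1) $f\in C^3(D)$, and for some $t_0\ge-\infty$ we have $f>t_0$ and $\{f\ge t\}$ is compact for every $t>t_0$. (2) $\lambda_c\ne0$ at every critical point of $f$.

Condition (1) holds if $p$ is continuous on $\mathbb R^n$, is $C^3$ on $D$, and vanishes at infinity. Condition (2) holds for every Morse function. We assume both throughout. Manifolds have no boundary unless stated otherwise.

### 2.1. Dynamical system

Where the *eigengap* $\lambda_c<\lambda_{c+1}$ holds, $L$ is unique and $v=Lg$ is a $C^1$ vector field. In general, let $\mathcal L(x)$ be the convex hull of the possible projections. A *trajectory* is a locally Lipschitz curve with $\dot x\in\mathcal L(x)g(x)$ almost everywhere. The map $\mathcal L$ has closed graph, so trajectories exist from every point [5]. Since $\dot f=g^TLg\ge0$, they stay in compact sets and continue for all positive time.

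We use two elementary facts. First, every $L\in\mathcal L(x)$ fixes the eigenvectors with eigenvalue less than $\lambda_{c+1}$. Therefore
$$
g^THg<\lambda_{c+1}|g|^2\quad\Longrightarrow\quad g^TLg>0\ \text{ for all }L\in\mathcal L(x). \tag{2.1}
$$
We call a point *transient* if the conclusion of (2.1) holds there. Such a point is not on the ridge. Second, no trajectory stays forever in a compact set of transient points, because $\dot f$ has a positive lower bound on that set.

**Definition 2.3.** Let $A\subset\mathcal R$ be closed in $D$, with an eigengap at each of its points.

- $A$ is an *attractor* if every neighborhood $U$ of $A$ contains a neighborhood of $A$ whose trajectories stay in $U$ and have all their limit points in $A$. Its *basin* $\mathcal B$ is the set of points from which some trajectory has all its limit points in $A$.
- $A$ is *stable* if it is a $d$-submanifold and, at each of its points, the Jacobian $\nabla v$ has $c$ eigenvalues with negative real part.

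The spectral condition is that of [20]. A stable set is an attractor. Indeed, on a manifold of equilibria whose transverse eigenvalues have negative real parts, every point is Lyapunov stable, and nearby trajectories converge to points of the manifold [19].

The usual hypotheses make the whole ridge stable. In [6], whose conditions are adopted in [26], a uniform neighborhood of $\mathcal R$ satisfies
$$
\lambda_c<-\beta,\qquad \lambda_{c+1}-\lambda_c>\beta,\qquad |g-v|\max_{ijk}|\partial_{ijk}f|<\beta^2/(2n^{3/2}).
$$
The first two conditions make $\mathcal R$ closed. On $\mathcal R$, differentiating $v=Lv$ gives $\nabla v=L\nabla v$. For a unit vector $e$ in the range of $L$,
$$
e^T(\nabla v)e=e^THe+e^T(\partial_eL)g\le-\beta+\|\partial_eH\|\,|g|/\beta\le-\beta/2 .
$$
Hence $\mathcal R$ is a regular zero set of dimension $d$, and it is stable.

For an attractor $A$, let $\mathcal C$ be the set of critical points of $f$ outside $A$. It is closed in $D$, because some neighborhood of $A$ contains no other fixed points.

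**Proposition 2.4 (trapping).** *Let $A$ be an attractor. Every $x_0\in\mathcal C$ with $\lambda_c(x_0)<0$ has a neighborhood disjoint from $\mathcal B$. If $A=\mathcal R$ or $\mu(\mathcal B)=1$, then*
$$
\lambda_c>0\quad\text{on }\mathcal C. \tag{2.2}
$$

*Proof.* Fix $t_0<t<f(x_0)$. By Assumption 2.2, the set $\mathcal C\cap\{\lambda_c<0,\ f\ge t\}$ is compact. Choose an open neighborhood $U$ of it with compact closure in $\{\lambda_c<0\}\setminus A$. The compact set $\partial U\cap\{f\ge t\}$ contains no critical point, so $|g|\ge\delta>0$ there. Along a trajectory in $U$,
$$
(|g|^2)^{\cdot}=2g^THLg\le0 .
$$
Thus no trajectory starting in $U\cap\{f>t,\ |g|<\delta\}$ reaches $\partial U$. This proves the first claim, and (2.2) follows when $\mu(\mathcal B)=1$. When $A=\mathcal R$, it follows because critical points with $\lambda_c<0$ lie on $\mathcal R$. ∎

### 2.2. Homotopy

Write $D_t=\{f>t\}$. A pair $(X,A)$ is *$d$-connected* if, for $k\le d$, every map $(\mathbb B^k,S^{k-1})\to(X,A)$ of the closed $k$-ball is homotopic, as a map of pairs, to a map into $A$. The inclusion then induces isomorphisms on homotopy and homology in degrees below $d$, and surjections in degree $d$.

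**Theorem 2.5 (connectivity).** *Let $A$ be an attractor that is a retract of a neighborhood, for example a submanifold with or without boundary. Suppose that $A=\mathcal R$ or $\mu(\mathcal B)=1$. Then $(D_t,A\cap D_t)$ is $d$-connected for every $t\ge t_0$.*

*Proof.* We use the last hypothesis only through (2.2). It suffices to treat $t=t_0$, because the remaining hypotheses and (2.2) pass to $(D_t,A\cap D_t)$. To check the attractor property for a neighborhood $U$ of $A\cap D_t$, apply Definition 2.3 to $U\cup\{f<t'\}$, intersect the result with $D_{t'}$, and take the union over $t'>t$.

Choose a smooth $\chi:D\to[0,1]$ that equals one near $A$. Take its support inside a neighborhood where the eigengap holds and $v$ vanishes only on $A$.

Smooth Morse functions are dense in the strong $C^2$ topology [9]. Glue one into $f$ with a cutoff that equals one near $\mathcal C$ and is supported in $\{\lambda_c>0\}\setminus\operatorname{supp}\chi$. A close enough approximation preserves Assumption 2.2 and (2.2), and creates no critical points where the cutoff varies. So we may assume that $\mathcal C$ is discrete and consists of nondegenerate critical points.

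Define the $C^1$ vector field $Y=\chi v+(1-\chi)g$. Then
$$
df(Y)=\chi|v|^2+(1-\chi)|g|^2
$$
is nonnegative and vanishes exactly on $A\cup\mathcal C$. Every forward orbit of $Y$ therefore has a compact connected limit set in $A\cup\mathcal C$. This limit set lies in $A$ or is a single point of $\mathcal C$.

Near $\mathcal C$ we have $Y=g$. By (2.2), the stable manifold of each point of $\mathcal C$ has dimension at most $c-1$. Let $\mathcal S$ be the union of these countably many manifolds. All orbits outside $\mathcal S$ tend to $A$.

Let $r:U\to A$ be a retraction, with $U$ so small that the segments $[x,r(x)]$ lie in $D$. Choose a cutoff $\eta$ supported in $U$ and equal to one on a neighborhood $U'\subset\{\chi=1\}$ of $A$. The map
$$
\bar r(x)=x+\eta(x)(r(x)-x)
$$
sends $U'$ into $A$, and is homotopic to the identity of $D$ relative to $A$. Let $U''\subset U'$ be an open neighborhood of $A$ whose trajectories stay in $U'$. These trajectories are also orbits of $Y$.

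Now take $\sigma:(\mathbb B^k,S^{k-1})\to(D,A)$ with $k\le d$, and a smooth approximation $\sigma_1$. The set of differences $\mathcal S-\sigma_1(\mathbb B^k)$ is a countable union of $C^1$ images of manifolds of dimension at most $c-1+d=n-1$. It has measure zero, so an arbitrarily small translate $\sigma_2$ of $\sigma_1$ misses $\mathcal S$. We choose $\sigma_2$ so close to $\sigma$ that the linear homotopy between them stays in $D$ and keeps $S^{k-1}$ in $U''$.

Under the flow of $Y$, each point of $\sigma_2(\mathbb B^k)$ enters $U''$ and afterwards stays in $U'$. By compactness the whole image lies in $U'$ after a finite time. The image of $S^{k-1}$ stays in $U'$ throughout. Composing this homotopy with $\bar r$ deforms $\bar r\sigma$, and hence $\sigma$, into $A$ through maps of pairs. ∎

The maps in Theorem 2.5 are inclusions, so they commute with changes of level. Thus $f$ and $f|_A$ have the same cluster tree, and the same superlevel persistent homology in all degrees below $d$.

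**Corollary 2.6 (dichotomy).** *In Theorem 2.5, suppose that $D$ is contractible and $A$ is a $d$-submanifold. If $A$ is compact, it is a homotopy sphere. Otherwise it is contractible.*

*Proof.* The manifold $A$ is nonempty and $(d-1)$-connected. For $d=1$ it is a circle or a line. For $d\ge2$ it is simply connected, and its reduced homology vanishes outside degree $d$. The group $H_d(A)$ is $\mathbb Z$ if $A$ is compact and zero otherwise. The theorems of Hurewicz and Whitehead finish the proof. ∎

### 2.3. Handles

For compact stable ridges we can also control the complement.

**Proposition 2.7 (handles).** *Let $f$ be smooth, let $M\subset\mathcal R$ be compact and stable, and let $t\in(t_0,\min_Mf)$ be a regular value. There are a closed tubular neighborhood $T\subset D_t$ of $M$ and a smooth function $h$ on $E=\{f\ge t\}\setminus\operatorname{int}T$ with the following properties. Its minimum set is $\Sigma=\{f=t\}$ and its maximum set is $\partial T$. Its critical set is $\mathcal C\cap D_t$, and $h=f$ near that set.*

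*Proof.* Write points near $M$ as $u+w$, with $u\in M$ and $w\in N_uM$. Let $Q_u$ be the compression of $\nabla v(u)$ to $N_uM$. Since $\nabla v(u)$ vanishes on $T_uM$, the eigenvalues of $Q_u$ have negative real parts. The function
$$
V(u+w)=\int_0^\infty|e^{sQ_u}w|^2\,ds
$$
is a positive definite quadratic form on each normal space, and $dV(v)=-|w|^2+O(|w|^3)$. Rescale $V$ so that $\{V\le3\}$ is a tube in $D_t$ on which $dV(v)<0$ off $M$. Put $T=\{V\le1\}$.

Take a smooth $\chi$ with $\chi=0$ near $1$ and $\chi=1$ on $[2,\infty)$. Take a smooth $\theta$ with $\theta'<0$ on $[1,3)$ and $\theta=0$ on $[3,\infty)$. Set $h=\chi(V)f+K\theta(V)$ in the tube and $h=f$ outside it. On $\{2\le V\le3\}$ we have $dh(v)\ge|v|^2>0$. For large $K$ we also have $dh(v)>0$ on $\{1\le V\le2\}$, and the extrema are as stated. ∎

## 3. Classification

From now on $f=\log p$, which is the choice made in the NBB algorithm. We call $p$ *admissible* if it is smooth and positive on $\mathbb R^n$ and $f$ satisfies Assumption 2.2. We write $S^n=\mathbb R^n\cup\{\infty\}$. A sphere in $S^n$ is *unknotted* if it bounds a smoothly embedded disk. A *meridian* of a submanifold is the boundary of a small normal disk.

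### 3.1. Compact ridges

**Theorem 3.1 (classification).** *For a compact smooth $d$-submanifold $M\subset\mathbb R^n$, the following are equivalent.*

1. *For some admissible density, $M$ is stable and is the whole ridge.*
2. *For some admissible density, $M$ is a stable subset of the ridge and its basin has probability one.*
3. *$M$ is a homotopy sphere. In addition, it is unknotted if $c=1$ or $(d,n)=(2,4)$, and $S^n\setminus M$ is homotopy equivalent to a circle if $c=2$.*

*When these hold, a single density satisfies both (1) and (2). Every trajectory starting off one affine $(c-1)$-plane then converges to $M$, and near $M$ the trajectories are normal line segments.*

*Proof.* **Necessity.** Assume (1) or (2). Corollary 2.6 shows that $M$ is a homotopy sphere. Apply Proposition 2.7, with $t$ so low and $T$ so thin that $D_t$ contains a closed round ball with $T$ in its interior. By (2.2), a Morse perturbation of $h$ builds $E$ from $\Sigma\times[0,1]$ using handles of index at most $c-1$.

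If $c=1$, the component of $E$ enclosed by $M$ misses $\Sigma$ and has only $0$-handles. It is a disk, so $M$ is unknotted.

Let $c=2$, and put $X=S^n\setminus\operatorname{int}T$. Collapsing the closed exterior of the round ball to a point is a homotopy equivalence on $X$. This map factors through $E/\Sigma$, which has the homotopy type of a graph. So $\pi_1(X)$ is a subgroup of a free group, and the higher homotopy groups of $X$ vanish. Alexander duality gives $H_1(X)=\mathbb Z$, and hence $X\simeq S^1$.

Suppose further that $n=4$, so that $\partial T\cong S^2\times S^1$. Attach the $1$-handles disjointly. Their cocores are $3$-disks in $E$ with boundary in $\partial T$. A meridian is nonzero in $H_1(E,\Sigma)$, because cycles in $\Sigma$ lie outside the round ball and do not link $M$. It therefore has nonzero intersection number with some cocore. The boundary of that cocore is a nonseparating sphere in $S^2\times S^1$, and so is isotopic to $S^2\times\{\mathrm{pt}\}$ [12]. Adding the trace of the isotopy in a collar, and a radial annulus in $T$, gives a smooth disk bounded by $M$.

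**Sufficiency.** Assume (3). We construct the density in four steps.

*Step 1: a linking plane.* Let $x_0$ be a point of $M$ farthest from the origin, and put $e=x_0/|x_0|$. Then $e$ is normal to $M$ at $x_0$, and $x_0$ is the only maximizer of $e\cdot x$ on $M$. By transversality, $x_0$ is isolated in $M\cap(x_0+N_{x_0}M)$. So for small $\delta>0$ the half-plane
$$
\{x_0+w:\ w\in N_{x_0}M,\ e\cdot w\ge-\delta\}
$$
meets $M$ only at $x_0$. Its boundary $P$ is an affine $(c-1)$-plane. The sphere $\hat P=P\cup\{\infty\}$ can be shrunk within the compactified half-plane to a meridian, without meeting $M$.

Choose Euclidean coordinates $(y,z)\in\mathbb R^{c-1}\times\mathbb R^{d+1}$ with $P=\{z=0\}$. Put
$$
q=\sqrt{1+|z|^2},\qquad m=aq-|y|^2-|z|^2 .
$$
Since $M$ misses $P$, we can fix $a>4$ so large that $m>a+1$ on $M$. The set
$$
T_1=\{m\ge a+1\}=\{|y|^2+(q-a/2)^2\le a^2/4-a\}
$$
is a solid torus $S^d\times\mathbb B^c$ of revolution about $P$. Its closed complement in $S^n$ is a tubular neighborhood of $\hat P$. The origin is the only critical point of $m$ outside $\operatorname{int}T_1$.

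*Step 2: a product region.* Let $\rho=\operatorname{dist}(\cdot,M)$, and let $T_0=\{\rho\le\varepsilon\}\subset\operatorname{int}T_1$ be a thin tube. We claim that $W=T_1\setminus\operatorname{int}T_0$ is a product cobordism between $\partial T_1$ and $\partial T_0$.

The region $W$ is the exterior of the link formed by $M$ and a meridian. If $M$ is unknotted, this is the standard Hopf link, whose exterior is $S^d\times S^{c-1}\times[0,1]$. By (3) and (T1) of Appendix A, only the case $d\ge3$, $c\ge2$, $n\ge6$ remains.

In that case put $X=S^n\setminus\operatorname{int}T_0$. The inclusion $\hat P\to X$ is a homology isomorphism by Alexander duality. It is a homotopy equivalence, by (3) if $c=2$ and by simple connectivity if $c\ge3$. Since $\hat P$ has codimension at least three, $\pi_1(W)=\pi_1(X)$. Both boundary components are $S^{c-1}$-bundles over $2$-connected manifolds, and both inclusions into $W$ induce isomorphisms on $\pi_1$.

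Excision in the universal cover of $X$ shows that $\partial T_1\to W$ is a homotopy equivalence. Poincaré–Lefschetz duality with local coefficients gives the same for $\partial T_0$. So $W$ is an $h$-cobordism with fundamental group $1$ or $\mathbb Z$, and (T2) proves the claim.

Using the product structure and uniqueness of collars, choose a smooth $f_0$ with no critical points in $W$ such that
$$
f_0=m\ \text{ outside }T_1,\qquad f_0=b-\rho^2/2\ \text{ on }T_0,
$$
where $b$ is a large constant. Then $f_0\ge a+1$ on $T_1$.

*Step 3: removing other ridge points.* Let $\psi$ be smooth, with $\psi'>0$ and $\psi''\le0$. Take it affine on $(-\infty,a]$, with $\psi''=-K\psi'$ on $[a+1,\infty)$. Let $p$ be proportional to $\exp\psi(f_0)$, which is integrable. Then
$$
g=\psi'\nabla f_0,\qquad H=\psi'\nabla^2f_0+\psi''\,\nabla f_0\nabla f_0^T .
$$
This is the familiar device of exponential convexification, with the sign reversed. We examine three regions.

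On $W$ we have bounds $\|\nabla^2f_0\|\le C$ and $|\nabla f_0|\ge\kappa>0$. Interlacing gives $\lambda_{c+1}\ge\lambda_2\ge-C\psi'$, while $g^THg/|g|^2\le(C-K\kappa^2)\psi'$. For $K>2C/\kappa^2$, every point of $W$ is transient by (2.1).

At $u+w\in T_0$ we have $\nabla f_0=-w$. The Hessian of $f_0$ preserves the splitting $T_uM\oplus N_uM$. It equals $-I$ on $N_uM$ and is $O(\varepsilon)$ on $T_uM$. The rank-one term only lowers the normal eigenvalues. So $L$ is the projection onto $N_uM$, and $v=-\psi'w$. Thus $\mathcal R\cap T_0=M$, and $M$ is stable.

Outside $T_1$, the Hessian of $m$ has the following eigenvalues when $z\ne0$:

- $-2$ on the $y$-directions;
- $-2+aq^{-3}$ along $z$;
- $-2+aq^{-1}$ on the $d$-dimensional space $\{(0,\zeta):\zeta\perp z\}$.

The last is strictly the largest, and its eigenspace is orthogonal to $g$. The rank-one term preserves both facts, so $v=g\ne0$. On $P$, the matrix $H$ is positive definite on the $d+1$ directions of $z$, so $\lambda_c>0$.

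Hence $\mathcal R=M$. The critical set is $M\cup\{0\}$, so $p$ is admissible.

*Step 4: the basin.* Outside $T_1\cup P$ we have $\dot z=\psi'(a/q-2)z$, so $|z|$ increases whenever it is small and positive. A trajectory starting off $P$ thus stays in a compact set disjoint from $P$. All points of that set outside $\operatorname{int}T_0$ are transient. The trajectory must enter $T_0$, where it follows a normal segment to $M$. ∎

### 3.2. Noncompact ridges

**Theorem 3.2 (realization).** *Let $M$ be any contractible smooth $d$-manifold, and let $n\ge\max\{5,d+1\}$. There is an admissible density on $\mathbb R^n$ whose ridge is stable, is diffeomorphic to $M$, and attracts every trajectory.*

*Proof.* By (T3) there is a diffeomorphism $(u,w):\mathbb R^n\to M\times\mathbb R^c$. Let $J=\nabla w$, a $c\times n$ matrix of rank $c$. Let $\tau=\tau_0(u)+|w|^2$, where $\tau_0\ge0$ is smooth and proper on $M$. In this proof, the constants in $O(\cdot)$ are continuous functions of $x$ that depend only on these choices.

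We use a weight $K=\epsilon(\tau)^{-12}$. Here $0<\epsilon\le1$ is smooth and nonincreasing, with its first three derivatives bounded by one. Then
$$
|\nabla^jK|=O(K^{5/4}),\qquad j\le3 .
$$
We can take $\epsilon$ to be a sum of translates of a smooth decreasing step, with rapidly decreasing positive coefficients. In this way $K$ can exceed any prescribed continuous function of $x$. This is what "$K$ large" means below.

Put $\xi=Kw$ and $\Psi(\xi)=\cosh|\xi|$. Up to a normalizing constant, define
$$
f=-|x|^2/2-\Psi(\xi).
$$
With $B=\nabla\xi=KJ+w\,\nabla K^T$, we have
$$
g=-x-B^T\nabla\Psi,\qquad H=-B^T(\nabla^2\Psi)B+O\big((1+|\nabla\Psi|)K^{5/4}\big). \tag{3.1}
$$

*The region $|\xi|\ge1$.* Put $s=\sinh|\xi|\ge1$, $\omega=w/|w|$ and $\gamma=B^T\omega$. Let $Z$ be the radial vector field of the factor $\mathbb R^c$. Then $JZ=w$, $|Z|=O(|w|)$ and $dK(Z)\ge0$. Hence $\gamma\cdot Z\ge K|w|$, and so $K=O(|\gamma|)$.

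Since $g=-x-s\gamma$, for large $K$ we have $g\neq0$ and $|g\cdot\gamma|\ge|g||\gamma|/2$. Also $\nabla^2\Psi\succeq s\,\omega\omega^T$. The leading term of $H$ in (3.1) has rank at most $c$. Weyl's inequality and these bounds give
$$
\lambda_{c+1}\ge-O(sK^{5/4}),\qquad \frac{g^THg}{|g|^2}\le-\frac{s|\gamma|^2}{4}+O(sK^{5/4}).
$$
For large $K$, the whole region is transient by (2.1).

*The region $|\xi|\le1$.* Here $|w|\le1/K$, so $B=KJ+O(K^{1/4})$. It follows that
$$
H=-K^2J^T(\nabla^2\Psi)J+O(K^{5/4}),\qquad \nabla H=O(K^3).
$$
Because $\nabla^2\Psi\succeq I$, we have $\lambda_c<0$ and an eigengap of order $K^2$. The projection $L$ differs by $O(K^{-3/4})$ from the projection onto the range of $J^T$, and $\nabla L=O(K)$. In particular, $v=0$ if and only if $Jv=0$. Moreover,
$$
g=-KJ^T\nabla\Psi+O(K^{1/4}),\qquad v=-KJ^T\nabla\Psi+O(K^{1/4}). \tag{3.2}
$$
At a zero of $v$, this gives $|\xi|=O(K^{-3/4})$ and $g=O(K^{1/4})$. Therefore
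$$
\nabla v=LH+(\nabla L)g=-K^2J^TJ+O(K^{5/4}). \tag{3.3}
$$
So $\nabla v$ has $c$ eigenvalues with negative real part at every zero.

Fix $u$. Since $K$ is a nondecreasing function of $|w|$, the set $\{|\xi|\le1\}$ is a round ball in the coordinate $w$. By (3.2), the field $w\mapsto Jv$ points inward on its boundary, and so has degree $(-1)^c$. By (3.3), its Jacobian at any zero is $-K^2JJ^T+O(K^{5/4})$. Every zero is thus nondegenerate with index $(-1)^c$, and there is exactly one.

By the implicit function theorem, $\mathcal R$ is the graph of a smooth map $M\to\mathbb R^c$. It is closed and stable, and all other points are transient. Hence $p$ is admissible, and every trajectory tends to $\mathcal R$. ∎

Every homotopy sphere embeds in some Euclidean space with codimension at least three. Corollary 2.6 and Theorems 3.1 and 3.2 therefore answer the question of the title for stable ridges.

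**Corollary 3.3 (diffeomorphism types).** *A smooth manifold of positive dimension is diffeomorphic to the whole ridge of an admissible density, with that ridge stable, if and only if it is a homotopy sphere or is contractible.*

## 4. Applications

In this section we draw consequences for two steps of NBB: estimating the ridge and framing its normal bundle.

### 4.1. Estimation: spurious ridge points

The next statement is deterministic, so it applies to any smooth density estimate, whatever the bandwidth or sample size. Homology has coefficients in a field, and $\tilde b_k$ denotes the reduced Betti number.

**Corollary 4.1 (count).** *Let $p$ be admissible, let $M\subset\mathcal R$ be compact and stable, and let the critical points off $M$ be nondegenerate. For every regular value $t<\min_Mf$, the set $(\mathcal R\setminus M)\cap D_t$ contains at least*
$$
\sum_{k=0}^{d-1}\dim\ker\big(H_k(M)\to H_k(\{f\ge t\})\big)
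$$
*critical points. For low $t$ this number equals $\sum_{k<d}\tilde b_k(M)$. Each of these points has a neighborhood from which no trajectory tends to $M$.*

*Proof.* Apply Morse theory to $-h$ from Proposition 2.7. The set $\{f\ge t\}$ is obtained from $T$ by attaching one $j$-handle for each point of $\mathcal C\cap D_t$ with $j$ positive eigenvalues. The number of $(k+1)$-handles is at least $\dim H_{k+1}(\{f\ge t\},T)$, and this group maps onto the kernel above. For $k<d$, the corresponding critical points have $\lambda_c<0$. They lie on $\mathcal R$, and Proposition 2.4 applies to them. Finally, the kernel is $\tilde H_k(M)$ once $D_t$ contains a ball around $M$. ∎

For example, a stable ridge torus of dimension $d$ comes with at least $2^d-2$ such points, and an orientable surface of genus $\gamma$ with at least $2\gamma$. Some selection rule, such as the cutoffs of [6, 22], is therefore unavoidable for these shapes. A cutoff can succeed only above the level at which a homology class of $M$ of degree below $d$ first dies.

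### 4.2. Resampling: global frames

The `SmoothFrame` routine of [26] assumes that the normal bundle is trivial. Zhang and Ghanem point out that this can fail, using a ridge that contains a Möbius band. By Corollary 2.6, such a ridge of an admissible density cannot be stable as a whole. For stable ridges the first failure comes much later. On a stable ridge the range of $L$ is transverse to the tangent space, so it is isomorphic to the normal bundle.

**Corollary 4.2 (frames).** *Suppose that the ridge of an admissible density is stable. Its normal bundle is trivial if the ridge is noncompact, if $c\le3$, or if $d\le6$. In particular it is trivial whenever $n\le10$. For $(d,n)=(7,11)$ it can be nontrivial, even when the basin has probability one.*

*Proof.* A noncompact ridge is contractible, so let the ridge $M$ be a homotopy sphere. Its normal bundle is orientable, with zero Euler class because $M$ is embedded in $\mathbb R^n$. This settles $c\le2$.

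Let $c=3$. If $d\le2$, use (T1). For $d\ge3$ we follow Massey [14]. The inclusion of the normal sphere bundle into $S^n\setminus M\simeq S^2$ has degree one on each fiber. The bundle is thus fiber homotopy trivial and has a section. The complementary plane bundle is trivial because $H^2(M;\mathbb Z)=0$.

Let $c\ge4$ and $d\le6$. If $d\ne4$, use (T4). If $d=4$, the normal bundle is stably trivial by (T4). It is then trivial for $c\ge5$, and also for $c=4$ because its Euler class vanishes.

For the last claim, let $G_4$ be the space of degree-one self-maps of $S^3$. The group $\pi_6(SO_4)\cong\pi_6(S^3)^2$ has order $144$. The evaluation fibration $G_4\to S^3$ gives
$$
|\pi_6(G_4)|\le|\pi_9(S^3)|\,|\pi_6(S^3)|=3\cdot12=36 .
$$
So $\pi_6(SO_4)\to\pi_6(G_4)$ has nonzero kernel. By (T5), some homotopy $7$-sphere in $\mathbb R^{11}$ has nontrivial normal bundle; such spheres are classical [8, 13]. Theorem 3.1 realizes it as a stable ridge with a basin of probability one. ∎

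## 5. Discussion

In this section we examine the hypotheses: nondegeneracy, attraction, and closedness.

Assumption 2.2(2) cannot be dropped. For $f=-|x|^4$, the gradient is a bottom eigenvector away from the origin, and $H(0)=0$. The ridge is empty.

Attraction cannot be dropped either. The manifold assumption alone, even with an eigengap, allows tori and surfaces of any genus.

**Proposition 5.1 (flexibility).** *Every compact connected smooth hypersurface $M\subset\mathbb R^{d+1}$ is diffeomorphic to the whole ridge of an admissible density on $\mathbb R^{d+1}$, with an eigengap along the ridge.*

*Proof.* Start from $f=4\sqrt{1+|x|^2}-|x|^2+\delta x_1$, with $\delta>0$ small. For $x\ne0$ the bottom eigenvalue is simple, with eigenvector $e=x/|x|$, and the other eigenvalues coincide. Near the origin $\lambda_1>0$. The ridge is a regular zero set of $r=e\cdot g$, and is a radial graph over the sphere $|x|=\sqrt3$.

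Take $x_0$ on that sphere with first coordinate zero. It is a ridge point with $g(x_0)\ne0$. At $x_0$, put $\ell=dr$, $\alpha=e$ and $\beta=g/(\lambda_1-\lambda_2)$, so that $\alpha\perp\beta$. Add $\varepsilon^3\phi((x-x_0)/\varepsilon)$ to $f$, with $\phi$ smooth and compactly supported. By first-order eigenvector perturbation, the new function $r_\varepsilon$ satisfies
$$
\varepsilon^{-1}r_\varepsilon(x_0+\varepsilon\xi)\longrightarrow\ell(\xi)+\partial_\alpha\partial_\beta\phi(\xi)
$$
in $C^1$ on compact sets, as $\varepsilon\to0$.

Choose a smooth compactly supported $u$ such that $\ell+u$ has, as a regular zero set, the connected sum of $\{\ell=0\}$ and a copy of $M$. The function
$$
\phi_0(\xi)=\int_0^\infty\!\!\int_0^\infty u(\xi-s\alpha-s'\beta)\,ds\,ds'
$$
is bounded with all its derivatives, and $\partial_\alpha\partial_\beta\phi_0=u$. Let $\phi=\chi(\xi/R)\phi_0$, where $\chi$ is a cutoff equal to one near zero. Then $\partial_\alpha\partial_\beta\phi=u+O(1/R)$ in $C^1$.

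Take $R$ large and then $\varepsilon$ small. By stability of regular zero sets, the new ridge is $S^d\mathbin{\#}M\cong M$. On the support of the perturbation, the conditions $g\ne0$, $\lambda_1<0$ and $\lambda_1<\lambda_2$ persist. ∎

Our results have three limits.

- An attractor is closed and has an eigengap. A ridge with free ends, where $\lambda_c$ reaches zero or the eigengap closes, is not classified here. Corollary 4.1 still applies to its compact stable parts.
- We prove that positive probability escapes a nonspherical compact stable ridge manifold, but we give no lower bound on that probability.
- The obstructions hold for both $p$ and $\log p$, while the constructions are for $\log p$. We do not determine which spheres are ridges of an everywhere positive $p$ itself, or of a Gaussian kernel estimate.

## 6. Conclusion

We determined which manifolds can be stable ridges of log-densities, and so carry the global decomposition behind normal-bundle bootstrap. They are the homotopy spheres and the contractible manifolds, with an unknottedness condition on spheres of codimension one or two. Every other stable manifold is accompanied by further ridge points that trap positive probability. When the whole ridge is stable and $n\le10$, a global normal frame exists.

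## Appendix A. Theorems from topology

All manifolds and embeddings below are smooth, and $c=n-d$.

**(T1)** A homotopy $d$-sphere in $S^n$ is unknotted if $d\le2$ and $c\ge3$ [7]. It is also unknotted if its complement is homotopy equivalent to a circle and $(d,n)=(1,3)$ [18] or $(d,n)=(3,5)$ [16, 23].

**(T2)** A compact $h$-cobordism of dimension at least six, whose fundamental group is trivial or infinite cyclic, is diffeomorphic to a product [15].

**(T3)** A product of two contractible manifolds without boundary, each of positive dimension and with total dimension $n\ge5$, is diffeomorphic to $\mathbb R^n$ [25].

**(T4)** Homotopy spheres are stably parallelizable [11]. For $d\le6$ and $d\ne4$, they are diffeomorphic to $S^d$ [11, 15, 16]. An embedding of $S^d$ in $\mathbb R^n$ with $2c>d+1$ has trivial normal bundle [10].

**(T5)** Let $d\ge5$ be odd, let $c\ge3$, and let $G_c$ be the space of degree-one self-maps of $S^{c-1}$. Every element of the kernel of $\pi_{d-1}(SO_c)\to\pi_{d-1}(G_c)$ classifies the normal bundle of a homotopy $d$-sphere in $S^n$ [13].
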